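\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indpt}{\perp\!\!\!\perp}
\newcommand{\acc}{\mathrm{accept}}
\DeclareMathOperator{\avg}{avg}
\allowdisplaybreaks

\title{Conditional Randomization Tests with Few Null Draws:\\ Exchangeable Triples and Arbitrary Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional randomization test (CRT) calibrates any statistic exactly, but at level $\alpha$ it needs about $1/\alpha$ draws from the law of $X$ given $Z$ for each observation. This article determines what is lost when only $K$ draws per observation are available. For every $K\ge2$ and every statistic, a level $\alpha$ test is constructed with the following property. If the likelihood ratio of a single observation is at most $C$, then, outside an event of probability $\epsilon$, the test rejects whenever the $p$-value of the CRT with infinitely many draws is at most $(\epsilon\alpha/2)^{\rho}$. The exponent $\rho$ depends only on $K$ and $C$. Unbounded likelihood ratios cost an explicit additional factor. For integers $K,C\ge2$, the best exponent that holds for all statistics is shown to satisfy
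\[
\rho^*(K,C)-1\asymp\frac{\log(1+C/K)}{\log\min(C,K)},
\]
even if the draws are allocated adaptively. For fixed $C$, order $\log(1/\alpha)$ draws per observation are sufficient, and in the worst case necessary, to lose only a constant factor in the level. With one draw at each observation, that is, with exchangeable pairs, the exponent is at least $C/20$, whereas with two draws it is of order $\log C$. The sampler is assumed to be exact, and the saving concerns draws rather than evaluations of the statistic.
\end{abstract}

\section{Introduction}

Let $(X_i,Y_i,Z_i)$, $1\le i\le n$, be i.i.d.\ copies of $(X,Y,Z)$, and consider the hypotheses
\begin{equation}\label{eq:hyp}
H_0:X\indpt Y\mid Z\qquad\text{against}\qquad H_1:X\not\indpt Y\mid Z.
\end{equation}
For continuous $Z$, no valid test has non-trivial power without further information \citep{shah}. In the model-X framework of \citet{candes}, this information is the ability to sample from $P_{X|Z}$. Their conditional randomization test (CRT) redraws every $X_i$ a total of $B$ times and ranks the observed value of a statistic $T$ among the $B$ simulated values. Its main attraction is that $T$ is unrestricted. Its main drawback is that the $p$-value is never below $1/(B+1)$. At the genome-wide level $5\times10^{-8}$, about twenty million draws are needed for each observation.

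Several remedies are known. Distillation \citep{liu} and the holdout randomization test \citep{tansey} reduce the cost for statistics of a special form. Sequential stopping \citep{besag} saves draws when the $p$-value is large. Importance sampling \citep{harrison} requires null densities and a good proposal. An e-value obtained by normalizing $T$ with $B$ null data sets, as studied by \citet{dombowsky}, is bounded by $B+1$. Products of observation-wise e-values \citep{grunwald,shaer,reyero} escape this bound, but they are built from observation-wise scores and are not guaranteed to match a prescribed statistic of the whole sample. For local permutation tests, \citet{chen} show under regularity conditions that bins of size two lose only a constant factor in signal strength, when the statistic is built from the true likelihood ratio.

The starting point of this article is the proposal of \citet{banerjee}. A single null copy $X_i'$ is drawn for each observation, and $2^n$ resamples are produced by swapping $X_i$ with $X_i'$. For a Gaussian kernel statistic at a fixed level, the resulting test attains the minimax rate in the kernel distance. On this basis it is suggested there that repeated conditional sampling can be avoided at little statistical cost. This raises a question about the CRT itself. Can a bounded number of draws per observation replace it for \emph{every} statistic and at \emph{every} level, and at what price?

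\subsection{Article Contributions}

The price is measured by an exponent $\rho$: a level $\alpha$ test with few draws should reject whenever the CRT with infinitely many draws rejects at a level of order $\alpha^\rho$.

\begin{itemize}
\item In Section \ref{sec:method}, a test is constructed from an arbitrary statistic and $K\ge2$ draws per observation. It has level $\alpha$ in finite samples. It adds a betting step to the swap calibration, which on its own can lose all the power of the CRT.

\item In Section \ref{sec:power}, the test is shown to attain an exponent that depends only on $K$ and on an upper bound $C$ for the likelihood ratio of one observation. The exponent is free of the statistic, the level, the sample size and the dimension. The theorem also covers unbounded likelihood ratios, with an explicit correction.

\item In Section \ref{sec:minimax}, a lower bound is proved for all tests that make $Kn$ adaptive draws. It determines $\rho^*-1$, where $\rho^*$ is the optimal worst-case exponent, up to absolute constants for all integers $K,C\ge2$. It also determines $\rho^*$ up to a factor $1+o(1)$ as $K\to\infty$.

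\item In Section \ref{sec:pairs}, exchangeable pairs are shown to be exponentially worse than triples in the worst case. Their exponent is at least $C/20$, as against order $\log C$.

\item In Section \ref{sec:mc}, a Monte Carlo version is given that evaluates the statistic a number of times polynomial in $n$ and $1/\alpha$.
\end{itemize}

Some ingredients are known. Averaging over recombinations of coordinates is the product-form estimator of \citet{kuntz}. Betting on labels that are masked and then revealed one at a time appears in \citet{duan}. Proving an inequality by steering a path with a Doob transform follows the use of the F\"ollmer drift in \citet{lehec}. Lemma \ref{lem:null} is a nonlinear relative of reverse hypercontractivity \citep{mossel}. The lower bounds hide $Y$ inside $Z$, in the spirit of \citet{shah}, and the ceiling of about $\log K$ on the evidence per observation is familiar from contrastive estimation \citep{poole}. The new ingredient is a truncated leave-one-out mean that satisfies two opposite inequalities, one under the null and one under every alternative. Both extend from one observation to $n$ without loss. All proofs are given in the appendix.

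\section{Methodology}\label{sec:method}

The sampling model and the benchmark are described in Section \ref{sec:frame}, and the test in Section \ref{sec:test}.

\subsection{The Model-X Framework and the Oracle CRT}\label{sec:frame}

All variables take values in standard Borel spaces. A \emph{call} to the sampler at a point $z$ returns an independent draw from $P_{X|Z=z}$. A \emph{test} is a possibly randomized procedure that sees the data and makes calls. It has \emph{level} $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ under every law satisfying $H_0$, when it is run with the sampler of that law.

A \emph{statistic} is any fixed measurable real function $T$ of the sample. It may have been designed with any prior knowledge. Its dependence on $(Y_i,Z_i)_{i\le n}$ is suppressed, and it is written $T(\mathbf x)$ with $\mathbf x=(x_1,\dots,x_n)$. Put $\mathbf X=(X_1,\dots,X_n)$, $\mu_i=P_{X|Z=Z_i}$ and $\mu=\mu_1\otimes\dots\otimes\mu_n$. The benchmark is the \emph{oracle $p$-value}
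\[
p_T=\mu\{\mathbf x:T(\mathbf x)\ge T(\mathbf X)\},
\]
which is the limit of the CRT $p$-value as $B\to\infty$.

The evidence in a single observation is measured by the likelihood ratio
\[
L=\frac{dP_{X|Y,Z}}{dP_{X|Z}}(X),
\]
with $L=\infty$ on the singular part. Its value at the $i$th observation is denoted by $L_i$. For $C\ge1$, let $\mathcal P_C$ be the class of laws with $L\le C$ almost surely. For instance, if $X$ is a binary treatment with propensity score in $[1/C,1-1/C]$, then the law belongs to $\mathcal P_C$ whatever the response may be.

\subsection{Test of Conditional Independence}\label{sec:test}

Fix $K\ge2$. Put $X_i^0=X_i$ and draw $X_i^1,\dots,X_i^K$ from $\mu_i$. These $K+1$ values form \emph{row} $i$. Each $\mathbf j\in\{0,\dots,K\}^n$ gives a recombined sample $\mathbf X^{\mathbf j}=(X_1^{j_1},\dots,X_n^{j_n})$. Let $u$ be the uniform distribution of $\mathbf j$, and write $u(T>\tau)$ for $u\{\mathbf j:T(\mathbf X^{\mathbf j})>\tau\}$.

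The test has three tuning constants $D\in(1,K+1)$, $s>0$ and $t\in(0,1)$. They are called \emph{admissible} if
\begin{equation}\label{eq:adm}
(s+1)\,D\,\theta^{-s-2}\le K^2(1-t),\qquad\text{where }\theta=1-\frac{D-1}{K}.
\end{equation}
The \emph{default tuning} is
\[
D=\frac65,\qquad s=\frac K4,\qquad t=1-\frac6{5K}.
\]
It is admissible. Indeed $s+1\le3K/4$, and $-\log\theta\le2/(9K)$ gives $\theta^{-s-2}\le e^{5/18}<4/3$.

Let $\avg_j$ denote the average over $j=0,\dots,K$. For $v\in[0,\infty)^{K+1}$ define
\[
\bar v=\avg_jv(j),\qquad \bar v_{-j}=\frac1K\sum_{l\ne j}v(l),\qquad \|v\|_t=\big(\avg_jv(j)^t\big)^{1/t},
\]
and the \emph{truncated leave-one-out mean}
\[
\Psi_j(v)=\max\{\bar v_{-j},\ \theta\bar v\}.
\]
Note that $\Psi_j(v)=\bar v_{-j}$ exactly when $v(j)\le D\bar v$.

\paragraph{Resampling algorithm}
\begin{enumerate}
\item[A.] Let $\tau$ be the smallest of the values $T(\mathbf X^{\mathbf j})$ for which $u(T>\tau)\le\alpha/2$. Then $u(T\ge\tau)>\alpha/2$. For $0\le i\le n$ put
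\[
h(k_1,\dots,k_i)=u(T\ge\tau\mid j_1=k_1,\dots,j_i=k_i).
\]
\item[B.] For $i=1,\dots,n$, having chosen $k_1,\dots,k_{i-1}$, put
\[
v_i(j)=h(k_1,\dots,k_{i-1},j)^{1/t},\qquad j=0,\dots,K.
\]
If $v_i(0)\le D\bar v_i$, choose $k_i$ from $\{1,\dots,K\}$. Otherwise choose it from $\{0,\dots,K\}$. In both cases use probabilities proportional to $v_i$.
\item[C.] Reject $H_0$ if
\[
T(\mathbf X)>\tau\qquad\text{or}\qquad\mathcal E:=\prod_{i=1}^n\Big(\frac{\|v_i\|_t}{\Psi_0(v_i)}\Big)^s\ge\frac2\alpha .
\]
\end{enumerate}

The function $h$ stays positive along the path $\mathbf k=(k_1,\dots,k_n)$. Hence every step is well defined, and $T(\mathbf X^{\mathbf k})\ge\tau$.

The first rule in step C is the swap calibration of \citet{banerjee} with $K$ copies. The second rule has the following motivation. Suppose that $p_T$ is tiny but $T(\mathbf X)\le\tau$. Then the event $\{T\ge\tau\}$ holds for a fraction more than $\alpha/2$ of the recombinations, although it is very hard to reach with null draws alone. Step B tries to reach it row by row, and admits the observed value only when that value is markedly better than average. The product $\mathcal E$ grows when the null draws do poorly in this attempt.

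\begin{proposition}\label{prop:level}
For every $K\ge2$, every admissible tuning, every $n$ and every $T$, the test has level $\alpha$.
\end{proposition}

\begin{remark}
The second rule cannot be dropped. Let $X=Y$ be a fair bit independent of $Z$, so that $L=2$, and let $f$ be the fraction of indices with $x_i=Y_i$. Put $T=1$ if $f=1$, $T=2$ if $\frac12+\frac1{4K+4}<f<1$, and $T=0$ otherwise. Hoeffding's inequality gives $p_T\le\exp\{-n/(8(K+1)^2)\}$. For a uniform recombination, however, $f$ concentrates at $\frac12+\frac1{2K+2}$. Hence, for fixed $K$, the swap $p$-value tends to one.
\end{remark}

\section{Theoretical Analysis}

The test is compared with the oracle CRT in Section \ref{sec:power}. Its optimality is established in Section \ref{sec:minimax}, and the case of a single copy is treated in Section \ref{sec:pairs}.

\subsection{Efficiency relative to the oracle CRT}\label{sec:power}

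For an admissible tuning and $C\ge1$, define
\begin{equation}\label{eq:rho}
r=\frac1s+\frac1t,\qquad q=1+\frac{\log\{1+C/(K-1)\}}{\log D},\qquad\rho=qr .
\end{equation}
The default tuning gives
\begin{equation}\label{eq:default}
\rho\le\Big(1+\frac7K\Big)\Big\{1+6\log\Big(1+\frac C{K-1}\Big)\Big\}\le1+\frac{61C}K .
\end{equation}
The main result is the following.

\begin{theorem}\label{thm:main}
Let $K\ge2$ and let the tuning be admissible. For every $n$, every statistic $T$, all $\alpha,\epsilon\in(0,1)$, every $C\ge1$ and every law in $\mathcal P_C$,
\[
\P\big\{\acc,\ p_T\le(\epsilon\alpha/2)^\rho\big\}\le\epsilon .
\]
More generally, let $\Gamma_C=\sum_{i=1}^n\log^+(L_i/C)$. For every law of $(X,Y,Z)$ and every $b\ge0$,
\begin{equation}\label{eq:main}
\P\big\{\acc,\ p_T\le e^{-b}(\epsilon\alpha/2)^\rho,\ \Gamma_C\le b\big\}\le\epsilon .
\end{equation}
\end{theorem}

On $\mathcal P_C$, the power of the test is therefore at least that of the oracle CRT at level $(\epsilon\alpha/2)^\rho$, minus $\epsilon$. Any power guarantee for the oracle CRT at that level transfers to $K$ draws per observation. The default test does not use $C$, so its guarantee holds for all $C$ at once.

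Inequality \eqref{eq:main} says that a fraction $1/\rho$ of the evidence $\log(1/p_T)$ is retained, after subtracting the amounts by which single observations exceed $\log C$. Two applications with unbounded $L$ follow.

\begin{example}
Let $X=m_n(Z)+U$ and $Y=\beta_nX+f_n(Z)+U'$, where $U,U'$ are standard normal and $U,U',Z$ are independent. The functions $m_n,f_n$ and the dimension of $Z$ are arbitrary. Here $\log L\le\beta_nUU'+\beta_n^2(U^2+1)/2$. If $\beta_n\log n\to0$, then $\P(\Gamma_2=0)\to1$. So the first bound of Theorem \ref{thm:main} holds with $C=2$ and with $\epsilon+o(1)$ on the right, uniformly in $T$ and $\alpha$.
\end{example}

\begin{corollary}\label{cor:bahadur}
Fix a law with $\E\log^+L<\infty$, that is, with finite conditional mutual information. Let $T_n$ be statistics with $\P(p_{T_n}\le e^{-na})\to1$ for some $a>0$. With $\rho$ given by the default tuning, put
\[
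a_K=\sup_{C\ge1}\frac{a-\E\log^+(L/C)}{\rho}.
\]
Then the power of the default test at level $e^{-na'}$ tends to one for every $a'\in(0,a_K)$. Moreover, $a_K>0$ for every $K\ge2$, and $a_K\to a$ as $K\to\infty$.
\end{corollary}

The usual CRT needs exponentially many draws per observation to reject at such levels.

\subsection{Minimax optimality}\label{sec:minimax}

\begin{definition}\label{def:exp}
An exponent $\rho>0$ is \emph{attainable} for $(K,C)$ if for every $\epsilon\in(0,1)$ there is $c>0$ with the following property. For all $n$, $T$ and $\alpha$, some level $\alpha$ test with at most $Kn$ calls satisfies
\[
\P\{\acc,\ p_T\le c\,\alpha^\rho\}\le\epsilon\qquad\text{for every law in }\mathcal P_C .
\]
The calls may be made adaptively and at arbitrary points, and computation is unrestricted. The infimum of the attainable exponents is denoted by $\rho^*(K,C)$.
\end{definition}

\begin{theorem}\label{thm:opt}
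For integers $K,C\ge2$, let $\Delta=\log(1+C/K)/\log\min(C,K)$. Then
\[
\frac{\Delta}{24}\le\rho^*(K,C)-1\le700\,\Delta .
\]
Moreover, as $K\to\infty$, uniformly over integers $C\ge2$,
\[
\rho^*(K,C)=(1+o(1))\max\Big\{1,\frac{\log C}{\log K}\Big\}.
\]
The upper bounds are attained by the test of Section \ref{sec:test}, with a tuning that depends on $K$ and $C$.
\end{theorem}

In particular, $\rho^*(2,C)\asymp\log C$, and $\rho^*(K,C)-1\asymp1/K$ for fixed $C$. The lower bound also shows that some restriction on $L$ is unavoidable. The next result identifies how many draws make the loss in level a constant factor.

\begin{corollary}\label{cor:log}
\begin{itemize}
\item[(a)] If $K\ge61\,C\log\{2/(\epsilon\alpha)\}$, the default test satisfies $\P\{\acc,\ p_T\le\epsilon\alpha/6\}\le\epsilon$ on $\mathcal P_C$, for all $n$ and $T$.
\item[(b)] Let $K\ge1$, $c\in(0,1)$ and $\alpha\le1/16$. Suppose that for all $n$ and $T$ some level $\alpha$ test with at most $Kn$ calls satisfies $\P\{\acc,\ p_T\le c\alpha\}\le1/10$ on $\mathcal P_2$. Then
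\[
2K+2\ge\frac{\log\{1/(16\alpha)\}}{\log(16/c)} .
\]
\end{itemize}
\end{corollary}

Thus, for bounded likelihood ratios, the worst-case sampling cost of matching the oracle CRT up to a constant factor in the level is of order $\log(1/\alpha)$ per observation, rather than $1/\alpha$.

\subsection{Exchangeable pairs}\label{sec:pairs}

The exponent in \eqref{eq:rho} is infinite at $K=1$, and one copy does behave differently from two. Let $\rho_{\mathrm{pair}}(C)$ be defined as in Definition \ref{def:exp}, for tests that make exactly one call at each $Z_i$ and no other calls. These tests need not be calibrated by swapping.

\begin{theorem}\label{thm:pair}
For every $C\ge2$, $\rho_{\mathrm{pair}}(C)\ge C/20$.
\end{theorem}

The statistic used in the proof is a sample covariance of two binary variables. The reason for the gap is that one null draw cannot separate the spread of $\mu_i$ from its distance to the observed value, while two draws can. Theorem \ref{thm:pair} does not contradict \citet{banerjee}, whose optimality result concerns one statistic at a fixed level. Whether $\rho_{\mathrm{pair}}(C)$ is finite is not settled here.

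\section{Monte Carlo implementation}\label{sec:mc}

Computing $\tau$ and $h$ exactly may take $(K+1)^n$ evaluations of $T$. Both can be approximated without further calls to the sampler. Fix $\epsilon\in(0,1)$ and put
\[
\eta=\Big(\frac{\epsilon^2\alpha}9\Big)^{1+t/s},\qquad N=\Big\lceil\frac{12n^2}\eta\log\frac{2n(K+1)}\epsilon\Big\rceil .
\]
In step A, let $\tau$ be the largest value of $T$ among $\lceil2/\alpha\rceil$ independent uniform recombinations. Redefine $h(k_1,\dots,k_i)$ as the conditional mean under $u$ of $\max(\mathbf 1\{T\ge\tau\},\eta)$. In step B, replace each $h(k_1,\dots,k_{i-1},j)$ by the corresponding average over $N$ fresh uniform choices of the remaining indices. Step C is unchanged.

\begin{proposition}\label{prop:mc}
For $K\ge2$ and any admissible tuning, this test has level $\alpha$, makes $Kn$ calls, and evaluates $T$ at most $1+\lceil2/\alpha\rceil+n(K+1)N$ times. For every $C\ge1$ and every law in $\mathcal P_C$,
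\[
\P\big\{\acc,\ p_T\le(\epsilon^2\alpha/9)^\rho\big\}\le4\epsilon .
\]
\end{proposition}

\begin{remark}
The default tuning has $t/s\le\min(4/5,4/K)$. For fixed $K$ and $\epsilon$, the number of evaluations is $O(n^3\alpha^{-1-t/s}\log(2n))$, which exceeds that of the usual CRT. The results therefore concern how much information about $P_{X|Z}$ a test needs, and they matter most when null draws are the scarce resource. The numerical constants have not been optimized.
\end{remark}

\appendix

\section{Two Inequalities for a Single Row}

The first lemma shows that $\Psi_j$ is rarely small when $j$ is uniform. It gives the level.

\begin{lemma}\label{lem:null}
For an admissible tuning and every non-zero $v\in[0,\infty)^{K+1}$,
\[
\avg_j\big(\|v\|_t/\Psi_j(v)\big)^s\le1 .
\]
\end{lemma}

\begin{proof}
By homogeneity assume $\bar v=1$. Then $\Psi_j(v)=\psi(v(j))$, where $\psi(x)=1-\{\min(x,D)-1\}/K\ge\theta$.

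Put $\chi(x)=x-1-(x^t-1)/t$. Then $\chi(1)=\chi'(1)=0$ and $\chi''(x)=(1-t)x^{t-2}\ge(1-t)\min(1,x^{-3})$. Integrating twice gives
\[
\chi(x)\ge\frac{(1-t)(x-1)^2}{2\max(1,x)}\ge\frac{(1-t)(x-1)^2}{2D},\qquad0\le x\le D .
\]
On $[0,D]$, the second derivative of $\psi^{-s}$ is $s(s+1)K^{-2}\psi^{-s-2}$, which is at most $s(1-t)/D$ by \eqref{eq:adm}. Taylor's formula at $x=1$ therefore yields
\[
\psi(x)^{-s}\le1+\frac sK(x-1)+s\chi(x)
\]
on $[0,D]$. The inequality persists for $x>D$, where the left side is constant and the right side increases. Average it over $x=v(j)$ and write $y=\avg_jv(j)^t$. This gives
\[
\avg_j\Psi_j(v)^{-s}\le1+\frac st(1-y)\le y^{-s/t}=\|v\|_t^{-s},
\]
where the second step uses the convexity of $y\mapsto y^{-s/t}$.
\end{proof}

The second lemma shows that $\Psi_0$ is rarely large, even when entry $0$ has a different law. It gives the power.

\begin{lemma}\label{lem:alt}
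Let $K\ge2$ and let $q$ be as in \eqref{eq:rho}. Let $\xi_0\sim P$ and $\xi_1,\dots,\xi_K\sim\nu$ be independent. Let $w$ be a measurable function with $0\le w\le1$ and $w\,dP\le C\,d\nu$. Then, for every bounded measurable $f\ge0$,
\[
\E\big[w(\xi_0)\,\Psi_0\big(f(\xi_0),\dots,f(\xi_K)\big)^q\big]\le\int f^q\,d\nu .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} For every convex $\Phi$ and every $v$,
\begin{equation}\label{eq:pop}
\avg_j\Phi(\bar v_{-j})-\Phi(\bar v)\le\frac1K\big\{\avg_j\Phi(v(j))-\Phi(\bar v)\big\}.
\end{equation}
This is a known extension of Popoviciu's inequality, and a proof is included for completeness. On the finitely many points involved, $\Phi$ agrees with an affine function plus a non-negative combination of functions $|x-c|$. Affine functions give equality. For $|x-c|$, put $a_j=v(j)-c$ and $A=\sum_ja_j$. Then \eqref{eq:pop} reads
\[
\sum_j\big(|A-a_j|-|a_j|\big)\le(K-1)|A| .
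\]
By symmetry assume $A\ge0$. The $j$th summand equals $A-2\min(a_j^+,A)$, and $\sum_j\min(a_j^+,A)\ge A$. This proves \eqref{eq:pop}.

\emph{Step 2.} For every $v\in[0,\infty)^{K+1}$,
\begin{equation}\label{eq:det}
\avg_j\big[\bar v_{-j}^{\,q}+C\{\Psi_j(v)^q-\bar v_{-j}^{\,q}\}\big]\le\avg_jv(j)^q .
\end{equation}
To see this, assume $\bar v=1$ and put $G=\avg_jv(j)^q-1$. By \eqref{eq:pop}, $\avg_j\bar v_{-j}^{\,q}\le1+G/K$.

The term in braces vanishes unless $v(j)>D$. In that case $\Psi_j(v)=\theta<1$ and $\theta-\bar v_{-j}=(v(j)-D)/K$. So the term is always at most $q(v(j)-D)^+/K$. The function $F(x)=x^q-1-q(x-1)$ is convex and non-negative, so
\[
F(x)\ge F'(D)(x-D)^+=\frac{qC}{K-1}(x-D)^+,
\]
by the definition of $q$. Since $\avg_jF(v(j))=G$, it follows that
\[
C\avg_j\{\Psi_j(v)^q-\bar v_{-j}^{\,q}\}\le\frac{K-1}KG .
\]
The two bounds add up to $1+G$, which proves \eqref{eq:det}.

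\emph{Step 3.} Let $v(j)=f(\xi_j)$. Then
\[
w(\xi_0)\Psi_0(v)^q\le\bar v_{-0}^{\,q}+w(\xi_0)\{\Psi_0(v)^q-\bar v_{-0}^{\,q}\}.
\]
The first term does not involve $\xi_0$, and the term in braces is non-negative. Hence the expectation is at most that of $\bar v_{-0}^{\,q}+C\{\Psi_0(v)^q-\bar v_{-0}^{\,q}\}$ computed with $\xi_0\sim\nu$. Under this law the entries of $v$ are exchangeable, so the index $0$ may be replaced by an average over $j$. Now apply \eqref{eq:det}.
\end{proof}

\section{Proofs}

\begin{proof}[\bf Proof of Proposition \ref{prop:level}]
Permute each row by an independent uniform permutation. Let $\mathcal S$ consist of the permuted rows and $(Y_i,Z_i)_{i\le n}$, and let $J_i$ be the new position of $X_i$. Under $H_0$ and given $(Y_i,Z_i)_{i\le n}$, all entries are independent and those of row $i$ have law $\mu_i$. So $(J_1,\dots,J_n)$ has law $u$ given $\mathcal S$.

The law of the outcome is unchanged if the algorithm is run on the permuted rows, with $J_i$ in the role of the index $0$. Then $\tau$ and $h$ are functions of $\mathcal S$, and $\P\{T(\mathbf X)>\tau\mid\mathcal S\}=u(T>\tau)\le\alpha/2$.

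In step B, $J_i$ is first used after $v_i$ has been formed. It is therefore uniform given $\mathcal S$, $J_1,\dots,J_{i-1}$ and $k_1,\dots,k_{i-1}$. These variables determine $v_i$ and the first $i-1$ factors of $\mathcal E$. By Lemma \ref{lem:null}, the $i$th factor $(\|v_i\|_t/\Psi_{J_i}(v_i))^s$ has conditional mean at most one. Thus $\E\,\mathcal E\le1$, and $\P(\mathcal E\ge2/\alpha)\le\alpha/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
It suffices to prove \eqref{eq:main}. Condition throughout on $(Y_i,Z_i)_{i\le n}$, so that the rows are independent. Put $\delta=e^{-b}(\epsilon\alpha/2)^\rho$, and let
\[
R=\big\{\mathbf x:\mu\{\mathbf x':T(\mathbf x')\ge T(\mathbf x)\}\le\delta\big\}
\]
be the rejection region of the oracle. Then $\mu(R)\le\delta$. If $\mathbf x\in R$ and $T(\mathbf x')\ge T(\mathbf x)$, then $\mathbf x'\in R$.

\emph{Step 1: a backward recursion.} Write $x_{\le i}=(x_1,\dots,x_i)$ and $x_{<i}=x_{\le i-1}$. Put $V_n=\mathbf 1_R$, and for $i=n,\dots,1$ define
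\begin{equation}\label{eq:rec}
V_{i-1}(x_{<i})=\Psi_0\big(V_i(x_{<i},X_i^0),\dots,V_i(x_{<i},X_i^K)\big).
\end{equation}
The random function $V_i$ takes values in $[0,1]$ and depends only on rows $i+1,\dots,n$. In particular it is independent of row $i$.

Let $w_i=\min(1,C/L_i)$. As a function of $X_i$, it satisfies $w_i\,dP_{X|Y_i,Z_i}\le C\,d\mu_i$. Lemma \ref{lem:alt}, applied conditionally on the later rows, gives for every fixed $x_{<i}$
\[
\E\Big[V_{i-1}(x_{<i})^q\prod_{l\ge i}w_l\Big]\le\int\E\Big[V_i(x_{<i},x)^q\prod_{l>i}w_l\Big]\,\mu_i(dx).
\]
Since $\prod_lw_l=e^{-\Gamma_C}$, iteration yields
\begin{equation}\label{eq:V0}
\E\big[V_0^q\,e^{-\Gamma_C}\big]\le\int V_n^q\,d\mu .
\end{equation}
The right side is at most $\delta$. By Jensen's inequality,
\begin{equation}\label{eq:V1}
\E\big[V_0\mathbf 1\{\Gamma_C\le b\}\big]\le(e^b\delta)^{1/q}=(\epsilon\alpha/2)^r .
\end{equation}

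\emph{Step 2: a forward supermartingale.} Now fix all rows, so that only the path $\mathbf k$ is random. Put $W_0=V_0$ and
\[
W_i=V_i\big(X_1^{k_1},\dots,X_i^{k_i}\big)\prod_{l\le i}\frac{\Psi_0(v_l)}{v_l(k_l)} .
\]
Given $k_{<i}$, let $a(j)=V_i(X_1^{k_1},\dots,X_{i-1}^{k_{i-1}},X_i^j)$. There are two cases.

If $v_i(0)\le D\bar v_i$, then each $j\ge1$ is chosen with probability $v_i(j)/\{K\Psi_0(v_i)\}$. So the conditional mean of $a(k_i)\Psi_0(v_i)/v_i(k_i)$ is at most $\bar a_{-0}$.

Otherwise $\Psi_0(v_i)=\theta\bar v_i$, and each $j\ge0$ is chosen with probability $v_i(j)/\{(K+1)\bar v_i\}$. The same conditional mean is then at most $\theta\bar a$.

In both cases it is at most $\Psi_0(a)$, which by \eqref{eq:rec} equals $V_{i-1}(X_1^{k_1},\dots,X_{i-1}^{k_{i-1}})$. Hence $(W_i)$ is a supermartingale, and
\begin{equation}\label{eq:W}
\E[W_n\mid\text{rows}]\le V_0 .
\end{equation}

\emph{Step 3: acceptance forces $W_n$ to be large.} Since $h(k_{<i})=\avg_jh(k_{<i},j)$, one has $\|v_i\|_t=h(k_{<i})^{1/t}$. Also $v_i(k_i)=h(k_{\le i})^{1/t}$ and $h(\mathbf k)=1$. The product therefore telescopes:
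\begin{equation}\label{eq:tel}
W_n=V_n(\mathbf X^{\mathbf k})\,\mathcal E^{-1/s}\prod_{i=1}^n\frac{\|v_i\|_t}{v_i(k_i)}=V_n(\mathbf X^{\mathbf k})\,\mathcal E^{-1/s}\,u(T\ge\tau)^{1/t}.
\end{equation}
Suppose that the test accepts and $p_T\le\delta$. Then $\mathbf X\in R$ and $T(\mathbf X^{\mathbf k})\ge\tau\ge T(\mathbf X)$, so $V_n(\mathbf X^{\mathbf k})=1$. Moreover $\mathcal E<2/\alpha$ and $u(T\ge\tau)>\alpha/2$. Hence $W_n\ge(\alpha/2)^r$.

The variable $\Gamma_C$ is a function of the rows. By Markov's inequality, \eqref{eq:W} and \eqref{eq:V1},
\[
\P\{\acc,\ p_T\le\delta,\ \Gamma_C\le b\}\le(2/\alpha)^r\,\E\big[V_0\mathbf 1\{\Gamma_C\le b\}\big]\le\epsilon^r\le\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:bahadur}]
Given $a'<a_K$, choose $C$ and $\beta>\E\log^+(L/C)$ with $\rho a'+\beta<a$. Apply \eqref{eq:main} with $b=n\beta$ and $\alpha=e^{-na'}$. By the law of large numbers, $\P(\Gamma_C\le b)\to1$. For each fixed $\epsilon$, one has $e^{-na}\le e^{-b}(\epsilon\alpha/2)^\rho$ for large $n$. So the probability of acceptance tends to zero.

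The last two claims hold because $\E\log^+(L/C)\to0$ as $C\to\infty$, and $\rho\to1$ as $K\to\infty$ for fixed $C$.
\end{proof}

The lower bounds in Section \ref{sec:minimax} rest on the next lemma. For integers $K\ge1$ and $C\ge2$, put
\[
I=\log\frac{C(K+1)}{C+K}+K\log\Big(1+\frac1K\Big)-\frac KC\log\Big(1+\frac CK\Big).
\]

\begin{lemma}\label{lem:lower}
One has $0<I\le1+\log(K+1)$ and $\log C-I\ge\frac12\log\frac{K+C}{K+1}$. Let $n$ be a multiple of $C$ with $\alpha e^{nI}\le1/4$, and let $T=\sum_i\mathbf 1\{X_i=Y_i\}$. Then there is a law in $\mathcal P_C$ under which $p_T=C^{-n}$ almost surely, while every level $\alpha$ test with at most $Kn$ calls accepts with probability at least $1/5$.
\end{lemma}

\begin{proof}
The upper bound on $I$ is immediate. With $g(x)=(1+1/x)\log(1+x)$, one has $\log C-I=g(C/K)-g(1/K)$. The second bound follows by integrating
\[
g'(x)=\frac{x-\log(1+x)}{x^2}\ge\frac1{2(1+x)} .
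\]

Let $Z$ be uniform on $\{1,\dots,20n^2\}$. The event $\mathcal A$ that $Z_1,\dots,Z_n$ are distinct has probability at least $19/20$. Under the alternative $Q_1$, let $X=Y$ be uniform on $\{1,\dots,C\}$ and independent of $Z$. Then $L=C$ and $p_T=C^{-n}$, and the sampler returns uniform values.

Define a mixture $Q_0$ of null laws as follows. Draw independent uniform labels $y(z)\in\{1,\dots,C\}$. Put $Y=y(Z)$, and let $X$ given $Z=z$ have law
\[
\frac1{K+1}\,\delta_{y(z)}+\frac K{K+1}\,\mathrm{Unif}\{1,\dots,C\}.
\]
For each choice of labels, $Y$ is a function of $Z$, so $H_0$ holds. Therefore $Q_0(\text{reject})\le\alpha$. Outside the support of $Z$, let all samplers return a fixed value. Calls there are useless, so it may be assumed that the test makes exactly $Kn$ calls, all in the support.

On $\mathcal A$, attach labels to $Q_1$ by setting $y(Z_i)=Y_i$ and drawing the other labels uniformly. The $Z_i$ and the labels then have the same joint law on $\mathcal A$ under $Q_0$ and $Q_1$. Consider the likelihood ratio $\Lambda$ of $Q_1$ to $Q_0$ for the labels, the data and the answers to the calls.
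\begin{itemize}
\item Each observation with $X_i=Y_i$ contributes $C(K+1)/(C+K)$.
\item A call at $z$ that returns $y(z)$ contributes $(K+1)/(C+K)$.
\item Any other call contributes $(K+1)/K$.
\end{itemize}
The rule for choosing the calls cancels. If $S$ counts the calls that return the label, then $Q_1$-almost surely on $\mathcal A$,
\[
\log\Lambda=nI-(S-Kn/C)\log(1+C/K).
\]
Under $Q_1$ and given $\mathcal A$, the count $S$ is binomial with parameters $Kn$ and $1/C$, however the calls are chosen. In particular $nI$ is the Kullback--Leibler divergence between two distinct laws, so $I>0$.

A binomial law with an integer mean has that mean as a median \citep{kaas}. Hence $Q_1(\Lambda>e^{nI}\mid\mathcal A)\le1/2$, and
\[
Q_1(\text{reject})\le\frac1{20}+\frac12+e^{nI}Q_0(\text{reject})\le\frac45 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:opt}]
Put $M=\min(C,K)$ and $\ell=\log(1+C/K)$, so that $\Delta=\ell/\log M$.

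\emph{Lower bound.} Let $\rho$ be attainable, and let $c$ correspond to $\epsilon=1/10$. Lemma \ref{lem:lower} with $\alpha=e^{-nI}/4$ forces $c\alpha^\rho<C^{-n}$ for all multiples $n$ of $C$. Letting $n\to\infty$ gives
\begin{equation}\label{eq:lb}
\rho^*(K,C)\ge\frac{\log C}I .
\end{equation}
For $K,C\ge2$,
\[
\frac{K+C}{K+1}\ge1+\frac C{3K}\ge\Big(1+\frac CK\Big)^{1/3},
\]
so $\log C-I\ge\ell/6$. Also $I\le\min\{\log C,1+\log(K+1)\}\le4\log M$. Therefore $\rho^*-1\ge\Delta/24$.

\emph{Upper bound.} By Proposition \ref{prop:level} and Theorem \ref{thm:main}, $\rho=qr$ is attainable for every admissible tuning. The following facts are used:
\[
\rho-1=(r-1)+r(q-1),\qquad \frac MK\le\frac\ell{\log2},\qquad\log\Big(1+\frac C{K-1}\Big)\le2\ell .
\]

If $M<10^5$, take the default tuning. Then $r-1\le7/K\le6\ell$, $r\le9/2$ and $q-1\le12\ell$. Hence $\rho-1\le60\ell\le700\Delta$.

If $M\ge10^5$, take
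\[
D=\frac M2,\qquad s=\frac{K\log M}{2M},\qquad t=1-\frac M{K\log M}.
\]
Then $s\ge1$, $\theta\ge1/2$ and $-\log\theta\le M/K$, so $\theta^{-s-2}\le4\sqrt M$. Since $2\log^2M\le\sqrt M$ in this range,
\[
(s+1)D\theta^{-s-2}\le2K\sqrt M\log M\le\frac{KM}{\log M}=K^2(1-t).
\]
So the tuning is admissible. It has $r-1\le4M/(K\log M)\le\min(6\Delta,1)$ and $q-1\le4\Delta$. Hence $\rho-1\le14\Delta$.

\emph{The limit $K\to\infty$.} For $2\le C\le K$, one has $\Delta\le C/(K\log C)$, which tends to zero uniformly. So $\rho^*\to1$ uniformly in this range. For $C\ge K\ge10^5$, inequality \eqref{eq:lb} and the second tuning give
\[
\frac{\log C}{1+\log(K+1)}\le\rho^*(K,C)\le\Big(1+\frac4{\log K}\Big)\frac{\log(3C/2)}{\log(K/2)} .
\]
Both sides are $(1+o(1))\log C/\log K$, uniformly in $C\ge K$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:log}]
(a) By \eqref{eq:default}, $(\epsilon\alpha/2)^{\rho-1}\ge1/e$. So $(\epsilon\alpha/2)^\rho\ge\epsilon\alpha/6$, and Theorem \ref{thm:main} applies.

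(b) Take $C=2$ in Lemma \ref{lem:lower}. Then $I\le\log2$ and
\[
\frac{\log2}I\ge1+\frac12\log_2\Big(1+\frac1{K+1}\Big)\ge1+\frac1{2K+2}.
\]
Let $n$ be the largest even integer with $\alpha e^{nI}\le1/4$. Then $n\ge2$ and $e^{-nI}\le16\alpha$. The hypothesis and the lemma force
\[
c\alpha<2^{-n}\le(16\alpha)^{1+1/(2K+2)},
\]
which rearranges to the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:pair}]
Put $\pi=1/C$ and $\gamma=\pi(1-\pi)$. Let $\kappa>0$, and take $n$ so large that $\lambda=\kappa/\sqrt n\le\gamma$.

\emph{The alternatives.} Independently for each $z\in\{1,\dots,n^2\}$, declare $z$ active with probability $1/2$. Give it a sign $\sigma(z)\in\{-1,1\}$ with mean $\lambda$ if it is active and mean $0$ otherwise. Given this configuration, let $Z$ be uniform and let $Y\sim\mathrm{Bernoulli}(\pi)$ be independent of $Z$. Put $X=\sigma(Z)(2Y-1)$ if $Z$ is active and $X=\sigma(Z)$ otherwise. Then $L\in\{1,C,C/(C-1)\}$, so each of these laws is in $\mathcal P_C$. The statistic is
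\[
T=\sum_i(Y_i-\pi)X_i .
\]
Let $Q_1$ be the law of the data and the copies $X_i'$, averaged over configurations and conditioned on the $Z_i$ being distinct. The conditioning event has probability at least $1/2$. Under $Q_1$, the triples $(X_i,X_i',Y_i)$ are i.i.d.\ and independent of the $Z_i$.

\emph{No test has high power.} Let $d_y=Q_1(X_i\ne X_i'\mid Y_i=y)$. Only active points give $X_i\ne X_i'$, so $d_y\le1/2$ and $Q_1(X_i\ne X_i')=\gamma$. Given $Y_i$ and $X_i\ne X_i'$, the sign $X_i(2Y_i-1)$ has mean $\lambda$. The inactive points ensure that
\[
a_y(x):=Q_1(X_i=X_i'=x\mid Y_i=y)\ge\frac14\ge\frac{d_y}2,\qquad x=\pm1 .
\]
Define a mixture of null laws as follows. Independently for each $z$, draw $y(z)\sim\mathrm{Bernoulli}(\pi)$. Given $y(z)=y$, let $P_{X|Z=z}$ be uniform on $\{-1,1\}$ with probability $2d_y$, and let it be $\delta_x$ with probability $a_y(x)-d_y/2$ for $x=\pm1$. Put $Y=y(Z)$, so that $H_0$ holds. Let $Q_0$ be the averaged law conditioned on distinct $Z_i$. A level $\alpha$ test has $Q_0(\text{reject})\le2\alpha$.

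Under $Q_0$ the triples are again i.i.d.\ and independent of the $Z_i$. Given $Y_i=y$, the pair $(x,x)$ has probability $a_y(x)$, and each unequal pair has probability $d_y/2$. Therefore
\[
\frac{dQ_1}{dQ_0}=\prod_{i:X_i\ne X_i'}\{1+\lambda X_i(2Y_i-1)\}.
\]
Its second moment under $Q_0$ is $(1+\gamma\lambda^2)^n\le e^{\gamma\kappa^2}$. With $\alpha=e^{-\gamma\kappa^2}/8$, the Cauchy--Schwarz inequality gives $Q_1(\text{reject})\le1/2$.

\emph{The oracle $p$-value is small.} Write $\sigma_i=\sigma(Z_i)$, and let $\sum'$ run over the indices with $Z_i$ active. Let $\tilde Y_i$ be independent $\mathrm{Bernoulli}(\pi)$ variables. Given the configuration and the data, $p_T$ is the probability that
\[
{\sum}'\sigma_i(Y_i-\pi)(\tilde Y_i-\pi)\ge G,\qquad\text{where }G={\sum}'\sigma_i(Y_i-\pi)^2 .
\]
The left side is a sum of independent centred terms bounded by one, with variance $V=\gamma\sum'(Y_i-\pi)^2$.

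Under $Q_1$, extended to include the configuration, $G$ has mean $n\lambda\gamma/2$ and variance at most $n$. So $G\ge n\lambda\gamma/3$ with probability at least $1-36/(\kappa\gamma)^2$. Also $V/n\to\gamma^2/2$ in probability, so $V\le n\gamma^2$ with probability tending to one. On these two events, Bernstein's inequality and $\lambda\le\gamma$ give
\[
p_T\le\exp\Big\{-\frac{(n\lambda\gamma/3)^2}{2(n\gamma^2+n\lambda\gamma/9)}\Big\}\le e^{-\kappa^2/20}.
\]

\emph{Conclusion.} For $\kappa$ large and then $n$ large, every level $\alpha$ test has $Q_1\{\acc,\ p_T\le e^{-\kappa^2/20}\}\ge2/5$. After removing the conditioning, some configuration gives this event probability at least $1/5$. If $\rho$ is attainable and $c$ corresponds to $\epsilon=1/10$, it follows that
\[
c\,\big(e^{-\gamma\kappa^2}/8\big)^\rho<e^{-\kappa^2/20}
\]
for all large $\kappa$. Hence $\rho\ge1/(20\gamma)\ge C/20$.
\end{proof}

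\begin{proof}[\bf Proof of Proposition \ref{prop:mc}]
The counts of calls and evaluations are immediate.

For the level, use the permuted rows from the proof of Proposition \ref{prop:level}. Given $\mathcal S$, the observed sample and the $\lceil2/\alpha\rceil$ recombinations are i.i.d., so $\P\{T(\mathbf X)>\tau\}\le\alpha/2$. The threshold $\tau$ and the estimated vector $v_i$ are generated without using $J_i,\dots,J_n$. Hence $\E\,\mathcal E\le1$ as before.

For the power, two events of probability at most $\epsilon$ each are discarded. First, a uniform $\mathbf j$ satisfies $u(T\ge T(\mathbf X^{\mathbf j}))<\epsilon\alpha/3$ with probability at most $\epsilon\alpha/3$. Since $\lceil2/\alpha\rceil\le3/\alpha$, one has $u(T\ge\tau)\ge\epsilon\alpha/3$ with probability at least $1-\epsilon$.

Second, each estimate in step B averages $N$ conditionally i.i.d.\ variables in $[0,1]$ with mean at least $\eta$. By the Chernoff bound, its relative error exceeds $1/(2n)$ with probability at most $2\exp\{-N\eta/(12n^2)\}$. So all $n(K+1)$ relative errors are at most $1/(2n)$ with probability at least $1-\epsilon$.

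Now repeat the proof of Theorem \ref{thm:main} with
\[
\delta=(\epsilon^2\alpha/9)^\rho,\qquad V_n=\max(\mathbf 1_R,\eta)^{1/t}.
\]
Inequality \eqref{eq:V0} holds for this terminal function, and here $\Gamma_C=0$. Inequality \eqref{eq:W} also holds, because its proof uses only that $v_i$ is fixed before $k_i$ is chosen. Hence
\[
\E W_n\le(\delta+\eta^{q/t})^{1/q}\le\delta^{1/q}+\eta^{1/t}=2(\epsilon^2\alpha/9)^r .
\]
The first equality in \eqref{eq:tel} is unchanged. Since $\{(2n+1)/(2n-1)\}^n\le3$, outside the discarded events
\[
W_n\ge V_n(\mathbf X^{\mathbf k})\,\mathcal E^{-1/s}\Big\{\frac{u(T\ge\tau)}{3h(\mathbf k)}\Big\}^{1/t}.
\]
If the test accepts and $p_T\le\delta$, then every recombination with $T\ge\tau$ lies in $R$, so $V_n(\mathbf X^{\mathbf k})\ge h(\mathbf k)^{1/t}$. It follows that
\[
W_n\ge(\alpha/2)^{1/s}(\epsilon\alpha/9)^{1/t}\ge(\epsilon\alpha/9)^r .
\]
By Markov's inequality, this has probability at most $2\epsilon^r\le2\epsilon$. Adding the two discarded events completes the proof.
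\end{proof}

\end{document}
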